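# A SHORT CONVERGENCE PROOF FOR A GENERAL LINE SEARCH ALGORITHM FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Luca, Facchinei and Kanzow proposed a general line search scheme for complementarity problems defined by a continuously differentiable function. Its limit points are stationary for the Fischer merit function, provided that the search directions do not tend to zero along a subsequence converging to a nonstationary point. If the iterates converge to a b-regular solution, the scheme also inherits the superlinear, quadratic or finite convergence of its directions. We give a short, self-contained proof of these results. The global part needs no upper bound on the directions and no compactness argument. The local part needs no nonsmooth analysis.

**Key Words:** Nonlinear complementarity problem, Fischer function, Armijo rule, b-regularity, error bound.

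**AMS Subject Classification:** 90C33, 65K05.

## 1 Introduction

The purpose of this note is to simplify the convergence theory of the General Line Search Algorithm of De Luca, Facchinei and Kanzow [2]. That algorithm addresses the problem

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0, \tag{NCP($F$)}$$

with $F:\mathbb R^n\to\mathbb R^n$ of class $C^1$. It measures progress by means of the Fischer function [4] and the associated residual and merit function,

$$\varphi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x):=\varphi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

The main result of [2] consists of a global convergence theorem (Theorem 3.1 there) and three local companions (Theorems 3.2, 3.5 and 3.6). We prove all four from elementary calculus, under the same or weaker hypotheses.

The global proof in [2] is organized around the *stepsize*. It bounds the directions from both sides, extracts a limit direction, and keeps the stepsizes away from zero by an inner argument by contradiction. The standard proof for gradient related directions [1, Proposition 1.2.1] also uses bounded directions and a limit direction. Arguments that produce a locally uniform stepsize, as in [11, 12], again rely on an upper bound for the directions. We work instead with the *displacement* $x^{k+1}-x^k$. Near a nonstationary point its length is at most a multiple of the decrease of $\Psi$, and one application of the mean value theorem then finishes the proof. The upper bound, the limit direction and the stepsize estimate all drop out.

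The local proof in [2] passes through a second residual, $\min\{x,F(x)\}$. It uses the semismoothness of this map, the structure of its B-subdifferential, a lemma of Facchinei and Soares [3], and Tseng's two-sided comparison of the two residuals [13]. We replace this chain by one scalar inequality and a first-order expansion of finitely many smooth maps.

The individual devices are known, and our contribution is the shorter route through them. Examining the last rejected trial step is classical, as is the use of the slope per unit length; see Ortega and Rheinboldt [9, Section 14.2]. A recent comparison of gradients like the one below appears in Mannel [8]. Our scalar inequality is a weak form of one half of [13, Lemma 3.1]. The smooth maps are the pieces of the minimum residual, in the spirit of Kojima and Shindo [7]. The resulting error bound is also known, even under weaker conditions [10, 5, 6], and its use to accept full steps is the idea behind the lemma of [3]. None of these results is invoked in our proofs.

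Section 2 contains the definition of b-regularity and the facts we need about $\varphi$. Section 3 states the algorithm and proves its convergence. Section 4 comments on the scope of the argument.

As for notation, $\|\cdot\|$ is the Euclidean norm, $F'(x)$ is the Jacobian, and $M_{JJ}$ is the principal submatrix of $M$ indexed by $J$. The empty matrix has determinant one. For nonnegative sequences, $a_k=o(b_k)$ means that, for each $\varepsilon>0$, eventually $a_k\le\varepsilon b_k$. In particular, $b_k=0$ is allowed.

## 2 Preliminaries

We begin with the regularity condition of [2, Definition 2.1 (a)].

**Definition 2.1** *A solution $x^*$ of NCP($F$) is* b-regular *if $\det F'(x^*)_{JJ}\neq0$ for every index set $J$ with*

$$\{i \mid x_i^*>0\}\ \subseteq\ J\ \subseteq\ \{i\mid F_i(x^*)=0\}. \tag{1}$$

The function $\varphi$ is a norm minus a linear function, so it is Lipschitz continuous. It vanishes if $a,b\ge0$ and $ab=0$. Thus $\Phi$ is locally Lipschitz and vanishes at every solution of NCP($F$). We need two more facts.

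**Lemma 2.1**

*(a) $\Psi$ is continuously differentiable.*

*(b) $\min\{|a|,|b|\}\le 2|\varphi(a,b)|$ for all $a,b\in\mathbb R$.*

**Proof.** (a) At the origin, $\varphi^2=O(a^2+b^2)$ has gradient zero. Elsewhere $\varphi$ is smooth with bounded gradient, so $\nabla(\varphi^2)=2\varphi\nabla\varphi$ is continuous and tends to zero at the origin. Hence $\varphi^2$ is $C^1$, and so is $\Psi$.

(b) Let $m:=\max\{|a|,|b|\}$, which we may assume positive. Then

$$2m\min\{|a|,|b|\}=|2ab|=|\varphi(a,b)|\,\bigl|\sqrt{a^2+b^2}+a+b\bigr|\le 4m\,|\varphi(a,b)|. \qquad\square$$

## 3 Algorithm and Convergence

The algorithm generates iterates $x^k$ from directions $d^k$ whose construction is left open. We write $g^k:=\nabla\Psi(x^k)$. Global convergence rests on the following condition.

**Assumption 1** If $x^k\to x^*$ and $d^k\to0$ along some infinite set of indices, then $\nabla\Psi(x^*)=0$.

This is Assumption 1 (b) of [2], understood along subsequences, as it is in the proof given there. Example 3.1 below shows that it has to be understood in this way. We do not need part (a), which asks that $d^k=0$ imply $g^k=0$.

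Each local result uses one of the following conditions at a solution $x^*$ of NCP($F$).

**Assumption 2$_{sup}$** If $x^k\to x^*$, then $\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$.

**Assumption 2$_{quad}$** If $x^k\to x^*$, then $\|x^k+d^k-x^*\|=O(\|x^k-x^*\|^2)$.

**Assumption 2$_{fin}$** For some neighborhood $\Omega$ of $x^*$, we have $x^k+d^k=x^*$ whenever $x^k\in\Omega$.

As in the analysis of [2], the stopping test is ignored. We allow $s\ge1$ and $\beta\in(0,1)$, which includes the original ranges $s>1$ and $\beta\in(0,1/2)$.

**General Line Search Algorithm**

Fix $x^0\in\mathbb R^n$, $\rho>0$, $s\ge1$ and $\beta,\sigma\in(0,1)$. For $k=0,1,2,\dots$:

1. Take a direction $d^k\in\mathbb R^n$.
2. Put $p^k:=d^k$, $t_k:=1$ and skip Step 3 if
$$\Psi(x^k+d^k)\le\sigma\Psi(x^k). \tag{2}$$
3. Put $p^k:=d^k$ if
$$(g^k)^Td^k\le-\rho\|d^k\|^s, \tag{3}$$
and $p^k:=-g^k$ otherwise. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
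$$\Psi(x^k+tp^k)\le\Psi(x^k)+\beta t\,(g^k)^Tp^k. \tag{4}$$
4. Put $x^{k+1}:=x^k+t_kp^k$.

In Step 3, either $p^k=0$ or $(g^k)^Tp^k<0$, so (4) holds for all small $t>0$. The algorithm is therefore well defined, and $\Psi(x^k)$ is nonincreasing.

**Theorem 3.1** *Under Assumption 1, $\nabla\Psi(x^*)=0$ at each limit point $x^*$ of the iterates.*

**Proof.** Since $\Psi\ge0$, the decreases $\Delta_k:=\Psi(x^k)-\Psi(x^{k+1})$ tend to zero. Suppose that $x^k\to x^*$ along an infinite set $K$ and that $\nabla\Psi(x^*)\ne0$. From now on, $k$ is a large element of $K$.

As $x^*$ is not a minimizer, $\Psi(x^*)>0$. Test (2) would give $\Delta_k\ge(1-\sigma)\Psi(x^*)$, so it fails and Step 3 is executed. Both $\|g^k\|$ and, by Assumption 1, $\|d^k\|$ are bounded away from zero. The slope $-(g^k)^Tp^k/\|p^k\|$ either equals $\|g^k\|$ or is at least $\rho\|d^k\|^{s-1}$. Since $h^k:=x^{k+1}-x^k$ is a positive multiple of $p^k$, there is a constant $c>0$ with

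$$\|p^k\|\ge c,\qquad -(g^k)^Th^k\ge c\|h^k\|. \tag{5}$$

By (4) and (5), $\beta c\|h^k\|\le\Delta_k$, so $h^k\to0$. In particular $h^k\neq p^k$, which means that the displacement $2h^k$ was rejected by (4). The mean value theorem gives a point $\xi^k$ between $x^k$ and $x^k+2h^k$ with $\nabla\Psi(\xi^k)^Th^k>\beta(g^k)^Th^k$. Subtracting $(g^k)^Th^k$ and using (5), we get

$$\bigl(\nabla\Psi(\xi^k)-g^k\bigr)^Th^k>(1-\beta)\,c\,\|h^k\|.$$

This is impossible, because $\nabla\Psi(\xi^k)$ and $g^k$ both tend to $\nabla\Psi(x^*)$. $\square$

We turn to the rate of convergence. The next statement covers Theorems 3.2 and 3.5 of [2].

**Theorem 3.2** *Let the iterates converge to a b-regular solution $x^*$ of NCP($F$) at which Assumption 2$_{sup}$ (respectively, 2$_{quad}$) holds. Then $p^k=d^k$ and $x^{k+1}=x^k+d^k$ for all large $k$, and the convergence is Q-superlinear (respectively, Q-quadratic).*

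Regularity enters only through the following error bound.

**Lemma 3.3** *If $x^*$ is a b-regular solution, there is $\mu>0$ such that $\mu\|x-x^*\|\le2\|\Phi(x)\|$ for all $x$ near $x^*$.*

**Proof.** For $J$ as in (1), let $G_J(x)$ have components $F_i(x)$ for $i\in J$ and $x_i$ for $i\notin J$. Then $G_J(x^*)=0$ and $\det G_J'(x^*)=\det F'(x^*)_{JJ}\ne0$. A first-order expansion at $x^*$ therefore gives $\|G_J(x)\|\ge\mu\|x-x^*\|$ near $x^*$ for some $\mu>0$. There are finitely many $J$, so one constant and one neighborhood serve for all of them.

Given $x$, choose $J:=\{i\mid |F_i(x)|\le|x_i|\}$. By continuity, this set satisfies (1) when $x$ is near $x^*$. The $i$th component of $G_J(x)$ has modulus $\min\{|x_i|,|F_i(x)|\}$, so $\|G_J(x)\|\le2\|\Phi(x)\|$ by Lemma 2.1 (b). $\square$

**Proof of Theorem 3.2.** Assumption 2$_{sup}$ holds in both cases. Using in turn the local Lipschitz continuity of $\Phi$, this assumption and Lemma 3.3, we obtain

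$$\|\Phi(x^k+d^k)\|=O(\|x^k+d^k-x^*\|)=o(\|x^k-x^*\|)=o(\|\Phi(x^k)\|).$$

Hence (2) holds for all large $k$, and then $p^k=d^k$ and $x^{k+1}=x^k+d^k$. The assumed estimate for $\|x^k+d^k-x^*\|$ is now the asserted rate. $\square$

Finite convergence [2, Theorem 3.6] requires no regularity, and a limit point suffices.

**Theorem 3.4** *Let a solution $x^*$ of NCP($F$) be a limit point of the iterates, and let Assumption 2$_{fin}$ hold at $x^*$. Then some iterate equals $x^*$.*

**Proof.** Some $x^k$ lies in $\Omega$. Then $\Psi(x^k+d^k)=\Psi(x^*)=0$, so (2) holds and $x^{k+1}=x^*$. $\square$

This completes the proof of the four theorems. The following example only justifies our reading of Assumption 1: a condition on the whole sequence alone would not give Theorem 3.1.

**Example 3.1** Let $n=2$ and $F(x)=x$. On the nonnegative quadrant, $\Psi(x)=\frac\kappa2\|x\|^2$ and $\nabla\Psi(x)=\kappa x$, where $\kappa:=(2-\sqrt2)^2$. Take $s=2$, $\rho=\kappa$ and $\beta<1/2$. Since the harmonic series diverges, we can choose a nonconvergent sequence of angles $\theta_k$ sweeping back and forth in $(0,\pi/2)$ with $|\theta_{k+1}-\theta_k|=1/(k+2)$.

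Start at $x^0\ne0$ on the ray with angle $\theta_0$. Let $x^k+d^k$ be the orthogonal projection of $x^k$ onto the ray with angle $\theta_{k+1}$. Then

$$(g^k)^Td^k=-\kappa\|d^k\|^2,\qquad \Psi(x^k+d^k)-\Psi(x^k)=-\tfrac\kappa2\|d^k\|^2,$$

so the algorithm always takes $x^{k+1}=x^k+d^k$. The norms $\|x^k\|$ decrease to $\|x^0\|\prod_{j\ge2}\cos(1/j)>0$. Thus limit points exist, and none is stationary. Yet $d^k\neq0$ for all $k$ and $\{x^k\}$ does not converge, so part (a) and the whole-sequence version of part (b) of [2, Assumption 1] hold vacuously.

## 4 Final Remarks

The proof of Theorem 3.1 uses only that $\Psi$ is nonnegative and continuously differentiable. As it involves no compactness, it applies unchanged to any such function on a real Hilbert space, with limit points taken in norm. In Theorem 3.2, b-regularity may be replaced by the conclusion of Lemma 3.3.

We have not revisited the separate task, carried out in [2, Section 4], of verifying the assumptions for particular Newton-type directions. Those results can be combined with the theorems above exactly as before.
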